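# Invariant Balls and the Strong Convergence of a Halpern-Type Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

Let $T$ be a maximal monotone operator on a real Hilbert space, with resolvents $J_r$ and with $T^{-1}0\neq\emptyset$. Kamimura and Takahashi proved that the iteration $x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n$, carried out with summable errors, converges strongly to the zero of $T$ nearest to $x$ if $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. We give a short proof of this theorem. It rests on one observation: each closed ball of positive radius about that zero is invariant under all but finitely many of the exact steps. With the other hypotheses unchanged, the argument allows $r_n\to\infty$ to be replaced by $\alpha_n/r_n^2\to0$, and by $\alpha_n/r_n\to0$ when $T$ is the subdifferential of a proper lower semicontinuous convex function.

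*Key Words:* maximal monotone operator; resolvent; proximal point algorithm; Halpern's iteration; invariant ball; strong convergence.

## 1. INTRODUCTION

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, and suppose that $0\in Tv$ has a solution. To approximate one, the proximal point algorithm applies the resolvents $J_r=(I+rT)^{-1}$ in succession:

$$x_{n+1}=J_{r_n}x_n,\qquad n=0,1,2,\ldots. \tag{1.1}$$

Rockafellar [10] proved weak convergence when $\inf_n r_n>0$, and Güler [5] showed that strong convergence can fail. Kamimura and Takahashi [7] and, independently, Xu [14] combined (1.1) with the iteration of Halpern [6]:

$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n,\qquad n=0,1,2,\ldots, \tag{1.2}$$

where $x_0=x$ and $\alpha_n\in[0,1]$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$, then (1.2) converges strongly to the zero $p$ of $T$ nearest to $x$, even in the presence of summable errors [7, Theorem 1].

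The shortest earlier proof known to us is that of Xu [14, Theorem 5.1]; see Pinto [9, Section 2] for an outline. It has the same plan as the proof in [7]. One first bounds the iterates. One then combines weak compactness with the variational inequality for $p$ to get

$$\limsup_{n\to\infty}\,\langle x-p,\,x_n-p\rangle\le0. \tag{1.3}$$

Next one shows that $s_n=\|x_n-p\|^2$ satisfies

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n+c_n,\qquad \limsup_{n\to\infty}b_n\le0,\qquad \sum_{n=0}^\infty c_n<\infty, \tag{1.4}$$

where $c_n$ is controlled by means of the bound on the iterates. A lemma on such recursions [14, Lemma 2.5] finishes the proof. Later work weakened $r_n\to\infty$ to $\inf_n r_n>0$; see Wang and Cui [13], Aoyama and Toyoda [1], Sipoş [12], and Chaipunya and Kohsaka [3]. The proofs in [3, 12], which are set in Hadamard spaces, still use a recursion of the form (1.4) and add a subsequence lemma of the kind introduced by Maingé [8].

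In this paper, we examine the mappings

$$F_nu=\alpha_nx+(1-\alpha_n)J_{r_n}u,\qquad u\in H, \tag{1.5}$$

instead of the iterates. Under the hypotheses of [7], we show that any closed ball of positive radius about $p$ is mapped into itself by $F_n$ for all large $n$. Since $F_n$ has Lipschitz constant $1-\alpha_n$, every orbit is drawn to that ball, and the theorem follows. We need no bound on the iterates, no variational inequality, and neither (1.3) nor (1.4). The errors are handled by the triangle inequality alone.

Several ingredients are familiar. The weak limit argument for maximal monotone operators is the one used in [7, 10, 14]. Working with distances to $x$ in place of inner products is customary in CAT(0) spaces; see Saejung [11]. Attending only to steps that move away from $p$ is akin to Maingé's idea [8], and comparing an inexact orbit with an exact one is an old device; cf. Brézis and Lions [2]. Our contribution is the reduction of the theorem to the invariance of a ball.

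The whole proof is in Section 3. Sections 4 and 5 show that a few more lines give convergence under weaker conditions on $\{r_n\}$. The weak convergence theorem of [7], which concerns a different iteration, is not treated here.

## 2. PRELIMINARIES

We write $\mathbb N=\{0,1,2,\ldots\}$ and use $\to$ and $\rightharpoonup$ for strong and weak convergence in $H$. Bounded sequences in $H$ have weakly convergent subsequences, and the norm is weakly lower semicontinuous. Expanding the inner product gives

$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2 \tag{2.1}$$

for $a,b\in H$ and $\lambda\in[0,1]$.

An operator $T:H\to2^H$ is monotone if $\langle z-w,z'-w'\rangle\ge0$ whenever $z'\in Tz$ and $w'\in Tw$. It is maximal monotone if, in addition, it has no proper monotone extension. Let $T$ be maximal monotone and let $r>0$. Then $J_r=(I+rT)^{-1}$ is a nonexpansive mapping of $H$ into itself whose fixed point set is the closed convex set $T^{-1}0$; see [10]. By the definition of $J_r$, the vector $A_ru=(u-J_ru)/r$ belongs to $TJ_ru$. If $T^{-1}0\ne\emptyset$, we denote by $Px$ the point of $T^{-1}0$ nearest to $x$.

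We also use the implication

$$w_n'\in Tw_n,\quad w_n\rightharpoonup v,\quad w_n'\to0\quad\Longrightarrow\quad 0\in Tv. \tag{2.2}$$

Indeed, if $z'\in Tz$, then $\langle z-w_n,z'-w_n'\rangle\ge0$ gives $\langle z-v,z'\rangle\ge0$ in the limit, and maximality yields $0\in Tv$.

## 3. STRONG CONVERGENCE THEOREM

Given $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$, the inexact form of (1.2) studied in [7] is

$$x_0=x\in H,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)y_n,\qquad n\in\mathbb N, \tag{3.1}$$

where the points $y_n$ are subject only to

$$\|y_n-J_{r_n}x_n\|\le\delta_n,\qquad \sum_{n=0}^\infty\delta_n<\infty. \tag{3.2}$$

**THEOREM 1** (Kamimura and Takahashi [7]). *Let $T:H\to2^H$ be maximal monotone with $T^{-1}0\ne\emptyset$, and let $\{x_n\}$ satisfy* (3.1) *and* (3.2). *If $\alpha_n\to0$, $\sum_{n=0}^\infty\alpha_n=\infty$ and $r_n\to\infty$, then $x_n\to Px$.*

*Proof.* Put $p=Px$ and define $F_n$ by (1.5). Fix $\varepsilon>0$ and let $B=\{u\in H:\|u-p\|\le\varepsilon\}$.

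*Step 1: $F_n(B)\subset B$ for all large $n$.* Otherwise, along a subsequence of indices, there are $u_n\in B$ with $F_nu_n\notin B$. The points $w_n=J_{r_n}u_n$ lie in $B$, because $J_{r_n}$ is nonexpansive and fixes $p$. So we may assume that $w_n\rightharpoonup v$ along this subsequence. By (2.1),

$$\varepsilon^2<\|F_nu_n-p\|^2=\alpha_n\|x-p\|^2+(1-\alpha_n)\|w_n-p\|^2-\alpha_n(1-\alpha_n)\|x-w_n\|^2. \tag{3.3}$$

Since $\|w_n-p\|\le\varepsilon$, this forces $\alpha_n>0$ and

$$(1-\alpha_n)\|x-w_n\|^2<\|x-p\|^2-\varepsilon^2.$$

As $\alpha_n\to0$, we get $\|x-v\|^2\le\|x-p\|^2-\varepsilon^2$. But $\|A_{r_n}u_n\|\le2\varepsilon/r_n\to0$, so $v\in T^{-1}0$ by (2.2). Thus $v$ is a zero of $T$ nearer to $x$ than $p$, a contradiction.

*Step 2: Convergence.* Choose $m$ such that $\sum_{j=m}^\infty\delta_j\le\varepsilon$ and $F_n(B)\subset B$ for all $n\ge m$. Put $z_m=p$ and $z_{n+1}=F_nz_n$. Then, for $n\ge m$, we have $z_n\in B$ and

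$$\|x_{n+1}-z_{n+1}\|=(1-\alpha_n)\|y_n-J_{r_n}z_n\|\le(1-\alpha_n)\|x_n-z_n\|+\delta_n.$$

Iterating this inequality, we obtain

$$\|x_n-p\|\le\varepsilon+\|x_n-z_n\|\le2\varepsilon+\|x_m-p\|\prod_{j=m}^{n-1}(1-\alpha_j).$$

The product tends to $0$ because $\sum\alpha_j=\infty$. Hence $\limsup_{n\to\infty}\|x_n-p\|\le2\varepsilon$ for every $\varepsilon>0$. ∎

## 4. SMALL RESOLVENT PARAMETERS

The hypothesis $r_n\to\infty$ served only to show that the point $v$ in Step 1 is a zero of $T$. Inequality (3.3) gives this under a weaker hypothesis.

**THEOREM 2.** *Let $T:H\to2^H$ be maximal monotone with $T^{-1}0\ne\emptyset$, and let $\{x_n\}$ satisfy* (3.1) *and* (3.2). *If $\alpha_n\to0$, $\sum_{n=0}^\infty\alpha_n=\infty$ and $\alpha_n/r_n^2\to0$, then $x_n\to Px$.*

*Proof.* We keep the notation of Step 1, and need only show that $v\in T^{-1}0$. By (3.3),

$$\|u_n-p\|^2\le\varepsilon^2<\alpha_n\|x-p\|^2+\|w_n-p\|^2.$$

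Therefore

$$\|u_n-w_n\|^2+2\langle u_n-w_n,w_n-p\rangle=\|u_n-p\|^2-\|w_n-p\|^2<\alpha_n\|x-p\|^2. \tag{4.1}$$

The inner product is nonnegative, since $(u_n-w_n)/r_n\in Tw_n$ and $0\in Tp$. Hence $\|A_{r_n}u_n\|^2\le\|x-p\|^2\alpha_n/r_n^2\to0$, and (2.2) applies. ∎

In particular, the known case $\inf_n r_n>0$ [1, 13] follows, for the scheme (3.1) and (3.2), without Maingé's lemma.

The condition $\alpha_n/r_n^2\to0$ cannot be replaced by $\alpha_n\le r_n^2$. To see this, regard $\mathbb C$ as a real Hilbert space and take $Tz=iz$, $x=1$ and $\delta_n=0$. Then $Px=0$ and $J_rz=z/(1+ir)$. We choose the parameters in blocks $k=0,1,2,\ldots$, each starting from a real iterate $t\ge1/2$. The first step of block $k$ uses $\alpha=r^2=1/(k+2)$ and produces a point $\zeta$ with

$$\operatorname{Re}\zeta=\alpha+\frac{1-\alpha}{1+\alpha}\,t>\alpha+\frac{1-2\alpha}{2}=\frac12. \tag{4.2}$$

Write $\zeta=|\zeta|e^{i\varphi}$ with $0<\varphi\le2\pi$, and take $N>4$ further steps with $\alpha=0$ and $r=\tan(\varphi/N)$. They lead to the real point $|\zeta|\cos^N(\varphi/N)$, which is at least $1/2$ if $N$ is large. The resulting parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n\le r_n^2$, yet $x_n\not\to0$.

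## 5. APPLICATION TO CONVEX MINIMIZATION

Let $f:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Its subdifferential $T=\partial f$ is maximal monotone, the zeros of $T$ are the minimizers of $f$, and

$$J_ru=\operatorname*{argmin}_{z\in H}\Big\{f(z)+\frac1{2r}\|z-u\|^2\Big\};$$

see [10]. In this case we can use the other term on the left of (4.1).

**THEOREM 3.** *Let $f:H\to(-\infty,\infty]$ be a proper lower semicontinuous convex function that attains its minimum, and let $\{x_n\}$ satisfy* (3.1) *and* (3.2) *with $T=\partial f$. If $\alpha_n\to0$, $\sum_{n=0}^\infty\alpha_n=\infty$ and $\alpha_n/r_n\to0$, then $\{x_n\}$ converges strongly to the minimizer of $f$ nearest to $x$.*

*Proof.* Again it suffices to show that $v\in T^{-1}0$ in Step 1. The derivation of (4.1) used no condition on $\{r_n\}$. Since $(u_n-w_n)/r_n\in\partial f(w_n)$, we obtain

$$f(w_n)-f(p)\le\frac1{r_n}\langle u_n-w_n,w_n-p\rangle\le\frac{\alpha_n}{2r_n}\|x-p\|^2\to0.$$

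As $f$ is weakly lower semicontinuous, $f(v)\le f(p)=\min f$. ∎

Here $\alpha_n/r_n\to0$ cannot be replaced by $\alpha_n\le r_n$. For $H=\mathbb R$, $f(t)=t^2/2$, $x=1$, $\delta_n=0$ and $\alpha_n=r_n=1/(n+2)$, the computation in (4.2) gives $x_n\ge1/2$ for all $n$. A similar contrast between subdifferentials and general monotone operators was found in continuous time by Cominetti, Peypouquet and Sorin [4]. Theorem 3 and the rotation example of Section 4 are discrete counterparts of their convergence theorem for subdifferentials and their counterexample.
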